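# Codon optimization for ensemble free energy is NP-hard in the Turner model without dangles

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable messenger RNA is designed by choosing, among the encodings of a given protein, one of low folding energy. If the energy is that of a single best structure, dynamic programming solves the problem in cubic time. For the ensemble free energy, which accounts for all structures, the complexity has been open. We prove that this problem is NP-hard for the standard genetic code and the Turner 2004 energies at 37 °C, in the form used by ViennaRNA without dangling ends. Five amino acids suffice, and no side constraint is needed. For proteins of length $n$, the optimum is NP-hard even to approximate within an additive error $n^{1-\zeta}$, for any fixed $\zeta>0$. This is nearly tight: an error $O(n\log\log n/\log n)$ is attainable in polynomial time, also with a codon adaptation term and with forbidden or desired motifs. The hardness proof relies on two features of this model: isolated base pairs are allowed, and unpaired bases in a multiloop cost nothing.

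**Keywords:** Codon Optimization; mRNA Design; Partition Function; Computational Complexity

## 1. Introduction

A protein has exponentially many encodings, and *codon optimization* asks for the best one. Classical criteria are the Codon Adaptation Index (CAI) of Sharp and Li (1987) and the presence or absence of given motifs. They can be treated by dynamic programming (Condon and Thachuk, 2012) or by integer programming (Arbib et al., 2020). Arbib et al. also propose extending their model to secondary structure, and prove that two abstract extensions are NP-hard. They add that they do not expect their reduction to be realizable by a real codon optimization instance. This raises a question: does folding make codon optimization hard when both the genetic code and the energies are the ones used in practice?

For the most studied folding criterion the answer is no. Cohen and Skiena (2003) find in cubic time the encoding whose best structure has the lowest energy. Their approach was developed by Terai et al. (2016), Zhang et al. (2023) and Lin and Yu (2026), and now also covers the CAI and forbidden motifs.

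A molecule, however, moves among many structures. Its thermodynamic stability is measured by the *ensemble free energy*, which is obtained from a sum over all of them and can be evaluated in polynomial time for any one sequence (McCaskill, 1990). Dai et al. (2024) minimize it over encodings by a continuous heuristic. They describe the problem as wide open and expect it to be NP-hard, but give no proof. Yue et al. (2026) propose a sampling heuristic for mRNA design. Fornace et al. (2026) compute exactly the sum over encodings and structures, and also the minimum over both, but not the minimum over encodings of the sum over structures.

The hardness results known to us concern other problems. They include finding the *least* stable encoding (Cohen and Skiena, 2003) and designing a sequence with some prescribed bases that folds into a given structure, in a simplified energy model (Bonnet et al., 2020). Closest in form is the most probable string problem, which also maximizes a sum (Casacuberta and de la Higuera, 2000; Lyngsø and Pedersen, 2002). There the reduction builds its own weighted automaton. Here all weights are fixed in advance, and the only input is a protein.

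We prove that minimizing the ensemble free energy is NP-hard in the Turner 2004 model without dangles, which is the setting in which Dai et al. evaluate their designs. The hardness persists up to an additive error $n^{1-\zeta}$ (Theorem 2.2). A complementary algorithm with error $o(n)$ shows that this cannot be raised to a linear error unless P = NP (Theorem 2.3).

The main obstacle is that a partition function at fixed temperature includes every unintended fold. We overcome it by letting entropy select the intended ones. A *probe* binds at many places to a much longer *track* that cannot fold on itself. Every point of contact can slide along the track, so losing one is expensive. The law of large numbers then keeps distant points of the probe at nearly fixed distances on the track, and the probe acts as a sliding ruler. A few threonine codons on this ruler play the role of the vertices of a graph, whose edges are written on the track.

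Section 2 describes the energy model and states the results. Section 3 analyzes how a probe binds to a track. Section 4 encodes MAX-CUT in a protein, and Section 5 estimates its free energy. Section 6 discusses the scope of the result, and the Appendix gives the algorithm.

## 2. Basics of codon optimization with folding

The RNA bases are the purines A, G and the pyrimidines C, U. We write R for an arbitrary purine, Y for an arbitrary pyrimidine and X for an arbitrary base. The reduction uses only the amino acids in Table 1.

**Table 1.** Five entries of the standard genetic code.

| Amino acid | Asn | Gln | Glu | Lys | Thr |
|---|---|---|---|---|---|
| Codons | AAY | CAR | GAR | AAR | ACX |

### 2.1. The energy model

A *structure* of a sequence $\sigma$ is a set of disjoint, non-crossing pairs $(i,j)$ with $j-i\ge4$, each of type AU, GC or GU in either order. Every pair therefore contains exactly one pyrimidine. Isolated pairs are allowed.

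The pairs divide the molecule into an exterior loop and one loop closed by each pair. The latter is a *hairpin*, a *two-pair loop* or a *multiloop* according to whether it is bounded by one, two or more pairs. A two-pair loop may have at most 30 unpaired bases. It is a *stack* if it has none, and a *bulge* if they all lie on one side.

The energy $\Delta G(\sigma,S)$ of a structure $S$ is the sum of its loop energies. We use the Turner 2004 values at 37 °C (Mathews et al., 2004) as implemented in ViennaRNA (Lorenz et al., 2011) with option `-d0`, that is, without dangles or coaxial stacking. Only the following properties are needed. Energies are in kcal/mol.

**(E1)** A multiloop costs a constant, plus a constant for each bounding pair, plus a *terminal penalty* of 0.5 for each bounding pair of type AU or GU. Its unpaired bases cost nothing. The exterior loop costs only the terminal penalties of its pairs.

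**(E2)** The energy of a two-pair loop depends only on its bases. For stacks and bulges it depends only on the two pairs and the size. We use four stacks:

| 5′CC3′/3′GG5′ | 5′UC3′/3′AG5′ | 5′UC3′/3′GG5′ | 5′AG3′/3′UC5′ |
|---|---|---|---|
| −3.3 | −2.4 | −1.5 | −2.1 |

A bulge of one base costs 3.8 plus the stack energy of its two pairs. A longer bulge costs at least 2.8.

**(E3)** A hairpin with $\ell$ unpaired bases costs between 0 and $O(\log \ell)$. Apart from finitely many special loops, its energy depends only on $\ell$, the closing pair and the two adjacent bases. Writing hairpins with their closing pair included, the energies of ARAAU and GAARAC do not depend on R. The latter costs 4.5, and every hairpin that is a suffix of ARAARACY costs at least 3.5.

The *weight* of an energy $g$ is $e^{-g/RT}$, where $RT\approx0.6163$. We write $\tau=e^{-0.5/RT}\approx0.444$ for the weight of a terminal penalty.

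### 2.2. The design problem

The partition function and the ensemble free energy of $\sigma$ are

$$Z(\sigma)=\sum_S e^{-\Delta G(\sigma,S)/RT},\qquad \Phi(\sigma)=-RT\ln Z(\sigma).$$

**Problem 2.1.**
*Given:* A protein $\pi$ of length $n$.
*Find:* An encoding $\sigma$ of $\pi$ under the standard genetic code that minimizes $\Phi(\sigma)$.

Let $\Phi^*(\pi)$ denote the minimum.

**Theorem 2.2.** *In the model of §2.1, the following hold for proteins over* {Asn, Gln, Glu, Lys, Thr}.

*(i) For every fixed $\zeta\in(0,1)$, given $\pi$ and a rational $g$, it is NP-hard to distinguish $\Phi^*(\pi)\le g$ from $\Phi^*(\pi)>g+n^{1-\zeta}$.*

*(ii) Under the Exponential Time Hypothesis (Impagliazzo and Paturi, 2001), there is a constant $c$ such that no polynomial-time algorithm distinguishes $\Phi^*(\pi)\le g$ from $\Phi^*(\pi)>g+n/(\log n)^c$.*

Since $\Phi(\sigma)$ can be evaluated in polynomial time, the same limits apply to finding a nearly optimal encoding.

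The upper bound also allows the motif constraints of Arbib et al. (2020). Two lists of motifs are given, together with a minimum number of occurrences for the first and a maximum number for the second. Recall that $\mathrm{CAI}(\sigma)$ is the geometric mean of given positive fitness numbers of the codons of $\sigma$.

**Theorem 2.3.** *In the model of §2.1, let a protein of length $n$, feasible motif constraints, codon fitness numbers, a number $\lambda\ge0$ and an integer $2\le k\le n$ be given. An encoding that satisfies the constraints and minimizes $\Phi(\sigma)-\lambda n\ln \mathrm{CAI}(\sigma)$ up to an additive error $O(n\log k/k)$ can be found in time $16^k$ times a polynomial in the input size.*

Taking $k$ of order $\log n$ gives error $O(n\log\log n/\log n)$ in polynomial time. Throughout, constants in $O(\cdot)$ depend only on the energy model.

## 3. Probe and track

Our protein is a probe followed by a track. The *track* is a word over {Lys, Glu}, so all its encodings consist of purines. The *probe* is

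$$\text{Gln}\ \xi_1\ \text{Gln}\ \xi_2\ \cdots\ \xi_p\ \text{Gln},$$

where each $\xi_k$ is either Asn or the dipeptide Lys Thr.

Let $c_0<\dots<c_p$ be the positions of the first bases of the Gln codons. *Block* $k$ occupies positions $c_{k-1}+1,\dots,c_k$. It has one of two forms:

$$\textit{spacer: }\ \mathtt{ARAAYC},\qquad\qquad \textit{switch: }\ \mathtt{ARAARACXC}.$$

Positions inside a block are numbered from 1. We assume that the first and last blocks are spacers, and that at least two spacers separate any two switches.

### 3.1. Anchors and segments

Fix any encoding and any structure. Every pair has its 5′ end in the probe. We call it *internal* if its 3′ end is also in the probe, and a *bridge* otherwise. Bridges are nested, and we order them by their 5′ ends. An *anchor* is a bridge that closes a multiloop.

Apart from the closing pair, at most one bridge bounds any loop. This has two consequences.

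**(B1)** After the 5′ end of an anchor there is an internal pair, lying entirely before the 5′ end of the next bridge, if there is one.

**(B2)** A bridge that is neither an anchor nor the last bridge forms a two-pair loop with the next bridge. Their 3′ ends are therefore at distance at most 31.

For $0\le k\le p$, let *zone* $k$ be $\{c_k-1,c_k\}$ if block $k$ is a switch, and $\{c_k\}$ otherwise. Cutting the probe just before each zone divides it into *cells* $0,\dots,p$. With the zones underlined, the cells have the forms

$$\underline{\mathtt C}\mathtt{ARAAY}\ \ (\textit{plain}),\qquad \underline{\mathtt C}\mathtt{ARAARAC},\qquad \underline{\mathtt{XC}}\mathtt{ARAAY},\qquad \underline{\mathtt C}\mathtt{AR}\ \ (\text{cell }p).$$

A cell is *empty* if it contains no 5′ end of an anchor. It is *punctual* if it contains one in its zone, and *late* otherwise.

**Lemma 3.1.** *Each cell contains at most one anchor, and cell $p$ is empty. If cell $k$ is late, its anchor is at its last position, and one of the cells $k+1,k+2,k+3$ is empty.*

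**Proof.** Deleting the first and last base of a cell leaves either purines only or the word CARAA. Neither admits a pair. By (B1), a cell cannot contain two anchors, and cell $p$ cannot contain any. The only pyrimidine of a cell that can lie outside its zone is its last base.

Suppose that cell $k$ is late and cell $k+1$ is not empty. By (B1), cell $k+1$ contains an internal pair before its anchor. So it is late, and it is not plain, since CARAA admits no pair. Among any three consecutive cells, one is plain or is cell $p$. □

Let the anchors be $(j_1,t_1),\dots,(j_q,t_q)$ with $j_1<\dots<j_q$, and put $j_0=0$. *Segment* $r$ is the set of pairs whose 5′ end lies in $(j_{r-1},j_r]$, and its *length* is $j_r-j_{r-1}$. The remaining pairs form the *tail*, whose length is the number of probe positions after $j_q$.

We distribute the energy as follows, treating the tail as segment $q+1$.

- The exterior loop is charged to segment 1.
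- The multiloop closed by anchor $r$ is charged to segment $r+1$, except for the terminal penalty of that anchor, which is charged to segment $r$.
- Every other loop is charged to the segment of its closing pair.

By (E1) and (B2), the charge of a segment does not depend on the other segments. In particular, it does not depend on how far along the track the previous anchor lies. The weight of a structure is the product of the weights of its segments and its tail.

**Lemma 3.2.** *There is a constant $\kappa$ such that, for fixed $j_{r-1},j_r,t_r$, the possible segments have total weight at most $\kappa^{j_r-j_{r-1}}$. The possible tails of length $\ell$ have total weight at most $n\kappa^{\ell}$.*

**Proof.** A segment or tail of length $\ell$ has at most $\ell$ pairs, so its weight is $e^{O(\ell)}$. Its internal pairs and the 5′ ends of its bridges can be chosen in at most $4^\ell$ ways. Once the 3′ end of its last bridge is known, (B2) leaves at most $31^\ell$ choices for the other 3′ ends. That last 3′ end is $t_r$ for a segment, and has at most $3n$ values for a tail. □

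### 3.2. Regular segments

Block $k$ is *good* if cells $k-1$ and $k$ are both punctual. The segment that ends in zone $k$ is then called a *regular segment* of block $k$. We list all regular segments.

**Spacers.** The bases strictly between the two anchors read ARAAY or CARAAY. The only pair they admit is $(1,5)$, and it requires Y = U. By (B1) this pair is present and no bridge of the segment precedes it. Hence the segment consists of $(1,5)$ and a bridge from position 6 to a G of the track. Its weight is a constant $h_0>0$.

**Switches.** The previous anchor immediately precedes the block ARAARACXC, and the new one starts at position 8 or 9. The possible internal pairs are $(2,7)$, if base 2 is G, and $(i,8)$ with $i\le4$. By (B1) at least one of them is present, and position 7 starts no bridge. This leaves the five forms in Table 2.

In each form, the multiloop charged to the segment is bounded by three pairs. Weights are given as multiples of the weight $h_1$ of form (a), assuming that base 2 is G. They follow from (E1)–(E3), using $e^{1/RT}<5.1$. In form (c), $w$ is the weight of the stack or bulge between the two bridges. A bridge from C must end at a G, while a bridge from U may end at either purine.

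**Table 2.** Regular segments of a switch.

| Form | Internal pairs | Bridges from | X = C | X = U |
|---|---|---|---|---|
| (a) | $(2,7)$ | 9 | $1$ | $1$ |
| (b) | $(2,7)$ | 8 | $1$ | $\tau^2$ |
| (c) | $(2,7)$ | 8 and 9 | $w$ | $\tau w$ |
| (d) | one pair $(i,8)$, summed over $i$ | 9 | $<5.1$ | $<4\cdot 5.1\,\tau<9.1$ |
| (e) | $(1,8),(2,7)$ | 9 | impossible | $\tau e^{2.1/RT}\approx13.4$ |

If one of the two bridges of form (c) is fixed, the sum of $w$ over all bulges is at most

$$e^{-0.5/RT}+29\,e^{-2.8/RT}<1.\tag{1}$$

A switch is in *state* C if base 2 is G and X = C, and in *state* U otherwise. An encoding is *canonical* if every spacer has Y = U, every switch has base 2 equal to G and X ∈ {C, U}, and every track codon ends in G.

The track will be built from tiles. For an integer $M$ and $\theta\in(0,1)$, a *tile of parameter $\theta$* is a peptide $\text{Lys}^{M-2b}\,\text{Glu}^{b}$ with $|b-\theta M/2|\le1$. Its canonical encoding contains exactly $M$ bases G.

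**Lemma 3.3.** *There are constants $h>0$, $\theta^*\in(0,1)$ and $s_{\mathrm C}\ne s_{\mathrm U}$ with the following property. For every encoding, the regular segments of a block whose anchor ends in a given tile of parameter $\theta$ have total weight at most*

$$h_0M\quad\text{for a spacer},\qquad hM\bigl(1+s_x(\theta-\theta^*)\bigr)+O(1)\quad\text{for a switch in state }x.$$

*For a canonical encoding, the segments with all bridges in the tile attain these values, up to $O(1)$ in the case of a switch.*

**Proof.** The claim for spacers is immediate. For switches we first reduce to canonical encodings.

If base 2 is G and X is a purine, only form (a) exists. If base 2 is A, only form (d) exists, and its weight is below 9.1, hence below that of form (e). In both cases, setting base 2 to G and X to U does not decrease the total, and the state remains U.

Segments with the anchor in the tile and the other bridge outside it have total weight $O(1)$, so we discard them. Now change the third base of a codon of the tile from A to G. Only segments of form (c) in which U pairs with this base can lose weight. These are bulges, since the preceding base of the track is A and cannot pair with position 9. By (1) the loss is less than $h_1$. On the other hand, a new segment of form (a) appears, of weight $h_1$. So the canonical encoding of the tile is best.

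It remains to sum Table 2. Let $h_1\alpha_x$ and $h_1\beta_x$ be the total weights per base G, in state $x$, on the periodic tracks AAGAAG… and GAGGAG…, respectively. The total for the tile is

$$h_1\bigl((M-2b)\alpha_x+2b\beta_x\bigr)+O(1)=h_1M\bigl((1-\theta)\alpha_x+\theta\beta_x\bigr)+O(1).$$

On the first track every G is followed by A. On the second, half of the bases G are followed by G. Since $49<e^{2.4/RT}<49.2$ and $e^{3.3/RT}>211$, Table 2 and (1) give

$$\begin{aligned}
\alpha_{\mathrm C}&\le 1+1+1+5.1<9, &\qquad \alpha_{\mathrm U}&\ge 1+49\tau+13>35,\\
\beta_{\mathrm C}&\ge 211/2>105, &\qquad \beta_{\mathrm U}&\le 1+\tfrac32\tau^2+50.2\,\tau+9.1+13.5<47 .
\end{aligned}$$

Thus state U is better on lysine and state C is better on glutamic acid. The two affine functions $(1-\theta)\alpha_x+\theta\beta_x$ cross at some $\theta^*\in(0,1)$, with a common value $v>0$. Put $h=h_1v$ and $s_x=(\beta_x-\alpha_x)/v$. □

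These constants are fixed rational expressions in the weights of tabulated energies. They can therefore be computed to any requested number of digits in polynomial time.

## 4. MAX-CUT formulation

Finding a maximum cut in a cubic graph is NP-hard (Yannakakis, 1978). Take such a graph, with vertices $1,\dots,N$ and edge set $E$. We may assume that $N$ exceeds any given constant. A vector $x\in\{\mathrm C,\mathrm U\}^N$ defines a cut, whose size we denote by $\operatorname{cut}(x)$.

### 4.1. Writing the graph on the track

Put $a_i=2Ni^2+i$ and $D=a_N$. The differences $a_j-a_i$ with $i<j$ are all distinct: the residue modulo $2N$ gives $j-i$, and the quotient then gives $j+i$. This is a variant of the Sidon set construction of Erdős and Turán (1941).

Define

$$P=3D|E|,\qquad \varepsilon=\frac1{N^4P},\qquad \delta=\frac{\varepsilon^2}{NP}=(N\varepsilon)^3 .$$

Number the edges $e=0,\dots,|E|-1$. Let $\psi:\mathbb Z\to\{0,\pm1\}$ have period $P$, with

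$$\psi(3De+a_i)=1,\qquad \psi(3De+a_j)=-1\qquad\text{if edge } e \text{ is }\{i,j\},\ i<j,$$

and $\psi=0$ at all other residues. With $\bar s=(s_{\mathrm C}+s_{\mathrm U})/2$, put

$$\varphi(u)=\varepsilon\psi(u)+\frac{3\bar s\varepsilon^2}{P},\qquad f(x)=\frac1P\sum_{u=0}^{P-1}\ \prod_{i=1}^N\bigl(1+s_{x_i}\varphi(u+a_i)\bigr).$$

Informally, $f(x)$ is the mean weight of a rigid ruler that carries switches at the marks $a_i$ and slides along a track of parameter $\theta^*+\varphi$.

**Lemma 4.1.** *With $\gamma=(s_{\mathrm C}-s_{\mathrm U})^2/2>0$,*

$$\ln f(x)=N\delta\,\bigl(|E|\,s_{\mathrm C}s_{\mathrm U}+\gamma\operatorname{cut}(x)\bigr)+O(\delta).$$

**Proof.** The function $\psi$ has mean zero. Two points of its support at distance less than $D$ come from the same edge. As the differences of the $a_i$ are distinct, for $i<j$ the sum of $\psi(u+a_i)\psi(u+a_j)$ over a period is $-1$ if $\{i,j\}\in E$, and 0 otherwise.

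Expand the product defining $f$. The terms of order three or more in $\varepsilon$ contribute $O((N\varepsilon)^3)=O(\delta)$. Hence

$$f(x)=1+\frac{\varepsilon^2}{P}\Bigl(3\bar s\sum_i s_{x_i}-\sum_{\{i,j\}\in E}s_{x_i}s_{x_j}\Bigr)+O(\delta).$$

Since the graph is cubic, the bracket is the sum over all edges of $\bar s(s_{x_i}+s_{x_j})-s_{x_i}s_{x_j}$. This term equals $s_{\mathrm C}s_{\mathrm U}$ for an uncut edge and $s_{\mathrm C}s_{\mathrm U}+\gamma$ for a cut edge. Finally, $\varepsilon^2/P=N\delta$, and taking logarithms adds an error $O(N^4\delta^2)=O(\delta)$. □

### 4.2. The protein

Define the integers

$$M=\frac N\delta,\qquad B=\frac{DN}{\delta^3},\qquad m=\Bigl(\frac{2PB}{\delta}\Bigr)^2,\qquad \Lambda=\frac m\delta,$$

all polynomial in $N$. Let $K$ be a positive integer, to be chosen later, and put $p=Km$ and $L=p\Lambda$.

- The probe consists of $K$ identical *groups* of $m$ blocks. In each group, block $m/2+Ba_i$ is a switch for $i=1,\dots,N$, and all other blocks are spacers.
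- The track consists of tiles $0,1,\dots,L$, numbered from its 3′ end. Tile $y$ has parameter $\theta^*+\varphi(\lfloor y/(B\Lambda)\rfloor)$.

The length of the protein satisfies

$$K\le n\le KN^{O(1)}.\tag{2}$$

Suppose that the switches of a group have states $x$, and that its anchors end in tiles $y_1,\dots,y_m$. The part of its weight that varies with these choices is, by Lemma 3.3,

$$F(x,y)=\prod_{i=1}^N\Bigl(1+s_{x_i}\,\varphi\bigl(\lfloor y_{m/2+Ba_i}/(B\Lambda)\rfloor\bigr)\Bigr).$$

Each factor is $1+O(\varepsilon)$, so $F$ and all its subproducts lie in $[1/2,2]$.

### 4.3. The ruler property

We use a standard fact on order statistics. If $\ell$ is written uniformly at random as an ordered sum of $m$ positive integers, then the sum of any $r$ given terms has

$$\text{mean }\ \frac{r\ell}m,\qquad \text{variance }\ \frac{r(m-r)\,\ell(\ell-m)}{m^2(m+1)}\le r\Bigl(\frac \ell m\Bigr)^2.\tag{3}$$

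Call an integer $\ell$ *typical* if $|\ell-m\Lambda|\le\delta m\Lambda/D$.

**Lemma 4.2.** *Fix an integer $y_0$ and a typical $\ell$. Choose integers $y_0<y_1<\dots<y_m=y_0+\ell$ uniformly at random. Then $\mathbb E\,F(x,y)=f(x)+O(\delta)$ for every $x$.*

**Proof.** We first show that the switches keep their distances. By (3), the difference $y_{m/2+Ba_i}-y_{m/2}$ has mean within $\delta B\Lambda$ of $a_iB\Lambda$, and variance at most $4BD\Lambda^2$. By Chebyshev's inequality,

$$|y_{m/2+Ba_i}-y_{m/2}-a_iB\Lambda|\le2\delta B\Lambda\qquad(i=1,\dots,N),\tag{4}$$

except with probability at most $4DN/(\delta^2B)=4\delta$.

Next we show that $y_{m/2}$ is nearly uniform modulo $Q=PB\Lambda$. On its support, the probability that $y_{m/2}=y_0+\ell/2+t$ is proportional to

$$\binom{\ell/2+t-1}{m/2-1}\binom{\ell/2-t-1}{m/2-1},\qquad\text{hence to}\qquad \prod_{i=1}^{m/2-1}\Bigl(1-\frac{t^2}{(\ell/2-i)^2}\Bigr).$$

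This product is at most 1 and decreases with $|t|$. Since $\ell/2-i\ge\ell/4$, it is at least $1/2$ for $|t|\le \ell/(4\sqrt m)$. The distribution is therefore unimodal, and its largest probability is $\mu=O(\sqrt m/\ell)$.

For a unimodal distribution, the absolute differences of consecutive probabilities sum to $2\mu$. So the probabilities of any two residue classes modulo $Q$ differ by at most $2\mu$. The total variation distance from the uniform distribution modulo $Q$ is thus $O(Q\mu)=O(PB/\sqrt m)=O(\delta)$.

Put $u=\lfloor y_{m/2}/(B\Lambda)\rfloor$. With probability $1-O(\delta)$, (4) holds and $y_{m/2}$ is farther than $2\delta B\Lambda$ from every multiple of $B\Lambda$. In that case the argument of $\varphi$ in the $i$-th factor of $F$ is $u+a_i$. The residue of $u$ modulo $P$ is within $O(\delta)$ of uniform and $F$ is bounded, so the claim follows. □

## 5. Free energy of the constructed protein

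Define

$$H=h_0^{\,p-KN}h^{KN},\qquad W=H\,(eM\Lambda)^p,\qquad f^*=\max_x f(x).$$

We show that the largest value of $\ln Z$ is $\ln W+K\ln f^*$, up to a small error. The terms $O(1)$ in Lemma 3.3 change each switch factor by a ratio $1+O(1/M)$. Together they contribute $O(KN/M)=O(K\delta)$ to $\ln Z$.

**Proposition 5.1.** *Some encoding $\sigma$ satisfies $\ln Z(\sigma)\ge\ln W+K\ln f^*-O(K\delta+\log n)$.*

**Proof.** Take $x$ with $f(x)=f^*$, and a canonical encoding in which every group has states $x$. For integers $0=y_0<y_1<\dots<y_p=L$, pair $c_0$ with a G of tile 0. Give each block $k$ a regular segment with all its bridges in tile $y_k$.

These choices give distinct valid structures. The last bridge closes a hairpin instead of a multiloop, which by (E3) costs a factor $n^{O(1)}$. Lemma 3.3 yields

$$Z(\sigma)\ge e^{-O(K\delta+\log n)}\,HM^p\binom{L-1}{p-1}\ \mathbb E\prod_{j=1}^K F_j.\tag{5}$$

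Here the sequence $y$ is uniformly distributed, and $F_j$ is the value of $F$ for group $j$.

The usual entropy bound for binomial coefficients gives

$$\binom{L-1}{p-1}=\frac1\Lambda\binom Lp\ge\frac{\Lambda^p}{\Lambda(L+1)}\Bigl(\frac{\Lambda}{\Lambda-1}\Bigr)^{p(\Lambda-1)}\ge\frac{(e\Lambda)^p\,e^{-p/\Lambda}}{\Lambda(L+1)},$$

and $p/\Lambda=K\delta$.

To bound the expectation, condition on $\mathcal Y=(y_m,y_{2m},\dots,y_{Km})$. The groups become independent, each uniform between its endpoints. By (3), the difference $y_{jm}-y_{(j-1)m}$ has mean $m\Lambda$ and variance at most $m\Lambda^2$. It is therefore typical except with probability at most $D^2/(\delta^2m)\le\delta$. Jensen's inequality, Lemma 4.2 and the bounds $1/2\le F_j\le2$ give

$$\ln\mathbb E\prod_jF_j\ \ge\ \sum_j\mathbb E\,\ln\mathbb E[F_j\mid\mathcal Y]\ \ge\ K\bigl(\ln f^*-O(\delta)\bigr).$$

Substituting both estimates in (5) completes the proof. □

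**Proposition 5.2.** *Every encoding $\sigma$ satisfies $\ln Z(\sigma)\le\ln W+K\ln f^*+O(K\delta+\log n)$.*

**Proof.** The *pattern* of a structure records which cells are empty, late or punctual. Consider patterns with $d$ empty cells. By Lemma 3.1, $d\ge1$, there are $q=p+1-d$ anchors, and every late cell is among the three cells preceding an empty one. Hence there are at most $\binom{p+1}{d}8^d$ such patterns. In each of them, at most $4d$ cells are not punctual, and at most $8d$ blocks are not good.

Fix one pattern. If a segment that is not regular runs from an anchor in cell $k$ to an anchor in cell $k'$, then none of the blocks $k+1,\dots,k'$ is good. The first segment and the tail likewise span no good block. So the non-regular segments and the tail have total length $O(d)$.

Fix also the tiles $0\le y_1\le\dots\le y_q\le L$ in which the anchors end. We get an upper bound by summing over each segment independently. Apply Lemma 3.3 to the regular segments. Apply Lemma 3.2 to the tail and to the other segments, whose anchors have at most two possible 5′ ends and $3M$ possible 3′ ends. The structures with this pattern and these tiles then have total weight at most

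$$n\,e^{O(d+K\delta)}\,HM^q\prod_{j\in\mathcal G}F_j.\tag{6}$$

Here $\mathcal G$ is the set of groups in which every block is good, and $F_j$ is evaluated at the states that $\sigma$ gives to group $j$. The factor $e^{O(d)}$ absorbs the factors of $H$ for blocks that are not good. It also absorbs the switch factors of the at most $8d$ groups outside $\mathcal G$.

We now sum over the tiles. Put $z=\Lambda/(\Lambda+1)$. Multiply each term by $z^{y_q-L}\ge1$ and drop the constraint $y_q\le L$; the formula for $F$ is defined for all integers. This gives

$$\sum_y\prod_{j\in\mathcal G}F_j\le z^{-L}(\Lambda+1)^q\ \mathbb E\prod_{j\in\mathcal G}F_j,\tag{7}$$

where the increments $y_1,\,y_2-y_1,\dots$ are now independent, and each takes the value $r\ge0$ with probability $(1-z)z^r$. They have mean $\Lambda$ and variance $\Lambda(\Lambda+1)$. Also, $z^{-L}=(1+1/\Lambda)^{p\Lambda}\le e^p$.

A group in $\mathcal G$ corresponds to $m$ consecutive increments. Some of them is zero with probability at most $m/\Lambda=\delta$. By Chebyshev's inequality, their sum is typical except with probability $O(\delta)$. Given that they are all positive, and given their sum, they are uniformly distributed.

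Lemma 4.2 holds for every starting point $y_0$ and every state vector. It shows that the expectation of $F_j$, conditional on all earlier increments, is at most $f^*+O(\delta)$. Taking the groups one at a time, and using $|\mathcal G|\ge K-8d$ and $f^*\ge1/2$, we obtain

$$\mathbb E\prod_{j\in\mathcal G}F_j\le (f^*)^K e^{O(d+K\delta)}.$$

Combine this with (6) and (7), and sum over all patterns. For some constant $C$,

$$Z(\sigma)\le n\,e^{O(K\delta)}\,He^p\bigl(M(\Lambda+1)\bigr)^{p+1}(f^*)^K\sum_{d}\binom{p+1}{d}\Bigl(\frac{C}{M\Lambda}\Bigr)^d .$$

The last sum is at most $(1+C/(M\Lambda))^{p+1}=e^{O(K\delta)}$. Moreover, $(\Lambda+1)^p\le\Lambda^pe^{K\delta}$ and $M(\Lambda+1)=O(n)$. The claim follows. □

**Proof of Theorem 2.2.** Let $\mathrm{MC}$ be the size of a maximum cut. Lemma 4.1 and Propositions 5.1 and 5.2 give

$$-\frac{\Phi^*(\pi)}{RT}=\ln W+KN\delta\,\bigl(|E|\,s_{\mathrm C}s_{\mathrm U}+\gamma\,\mathrm{MC}\bigr)+O(K\delta+\log n).\tag{8}$$

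Suppose that $K\delta\ge\log n$. The error in (8) is then $O(K\delta)$, while one more cut edge adds $\gamma NK\delta$. Since $N$ is large, the error is a small fraction of this amount.

For a given integer $k$, evaluate the main term of (8) at $\mathrm{MC}=k-\frac12$, multiply by $-RT$, and let $g$ be a rational within distance 1 of the result. If $\mathrm{MC}\ge k$, then $\Phi^*(\pi)\le g$. If $\mathrm{MC}<k$, then by (2)

$$\Phi^*(\pi)\ge g+\Omega(KN\delta)>g+n/N^{c'}$$

for an absolute constant $c'$. Both $\pi$ and $g$ can be computed in time polynomial in $N$ and $K$.

For (i), take $K=N^r$, where $r\ge c'/\zeta$ is a constant integer large enough that $K\delta\ge\log n$. Then $N^{c'}\le n^\zeta$, and the reduction runs in polynomial time.

For (ii), recall that MAX-CUT in cubic graphs is NP-hard. The Exponential Time Hypothesis therefore excludes an algorithm for it with running time $2^{O(N^\rho)}$, for some $\rho>0$. Take $K=2^{\lceil N^\rho\rceil}$. Then $n=2^{O(N^\rho)}$, $K\delta\ge\log n$, and $N^{c'}\le(\log_2n)^{c'/\rho}$. A polynomial-time algorithm for the gap $n/(\log_2 n)^{c'/\rho}$ would give the excluded algorithm. □

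## 6. Conclusion

In the Turner model without dangles, replacing the energy of the best structure by the ensemble free energy turns codon optimization from a cubic-time problem into an NP-hard one. No artificial code, motif list or energy table is needed. Under the Exponential Time Hypothesis, the smallest additive error attainable in polynomial time is $n/(\log n)^{\Theta(1)}$.

This is a worst-case statement. The proteins of the reduction are extremely long and repetitive, and the theorem does not measure how well heuristics perform on natural ones. The numerical comparisons in Lemma 3.3 have wide margins, so the proof tolerates small changes to the stack, bulge and hairpin tables. It does depend on isolated pairs and on the zero cost of unpaired multiloop bases. We have not treated models that charge for those bases, nor models with dangles or coaxial stacking.

## 7. Appendix: An almost matching algorithm

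We prove Theorem 2.3 with two standard tools. The first is the pattern-matching automaton of Aho and Corasick (1975), which Ward et al. (2025) and Lin and Yu (2026) combine with codon graphs to avoid motifs. The second is the partition of a tree into small pieces, as in Frederickson (1985).

**Encodings as paths.** Build a layered digraph with layers $0,\dots,3n$. A vertex records the part of the current codon read so far, the state of the automaton for all motifs, and the numbers of desired and undesired occurrences so far. Arcs append one base, consistently with $\pi$. In the last layer, keep only the vertices that satisfy the two motif bounds.

The digraph has polynomial size, and its complete paths are exactly the feasible encodings. Weight each arc that completes a codon by the fitness of that codon raised to the power $\lambda/RT$. Let $\omega(\sigma)$ be the product of the weights along the path of $\sigma$. Our task is to maximize $\omega(\sigma)Z(\sigma)$.

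If folding is ignored and the fitness numbers themselves are used as weights, a path of maximum product solves the problem COME of Arbib et al. (2020). That problem, whose complexity they left open, is therefore polynomial.

**Structures as parse trees.** The loop decomposition is a fixed weighted context-free grammar (see Rivas et al., 2012). It has nonterminals for each pair type, for runs of unpaired bases, and for partial multiloops and exterior loops. Two-pair loops and short hairpins require finitely many rules. A rule for a long hairpin emits the closing pair, the two adjacent bases and an unpaired run, with a weight that depends on the length of its span.

After conversion to Chomsky normal form, $Z(\sigma)$ is the total weight of the binary parse trees of $\sigma$. Each node contributes a nonnegative factor determined by its rule and the length of its span.

**Skeletons.** An *item* is a nonterminal together with an interval of positions. A *skeleton* is a tree of items, rooted at the start symbol on $[1,3n]$, whose nodes are of three kinds:

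1. a leaf, whose interval has at most $2k$ positions;
2. a node with one child, whose interval omits between 1 and $2k$ positions of the parent's interval;
3. a node with two children, whose intervals split the parent's interval.

For a skeleton $\Gamma$, let $Z_\Gamma(\sigma)$ be the total weight of the parse trees of $\sigma$ that contain all items of $\Gamma$. Clearly $Z_\Gamma(\sigma)\le Z(\sigma)$.

The quantity $Z_\Gamma(\sigma)$ is a product with one factor for each node: the total weight of the partial derivations from that item to its children and its remaining bases. Once the items are fixed, this factor depends only on those remaining bases, of which there are at most $2k$. It is computed in polynomial time by the usual inside recursion.

**Lemma 7.1.** *For every $\sigma$ there is a skeleton $\Gamma$ with $Z_\Gamma(\sigma)\ge k^{-O(n/k)}Z(\sigma)$.*

**Proof.** In a parse tree, call a node *large* if it spans more than $k$ positions. The minimal large nodes have disjoint spans of at most $2k$ positions, and there are fewer than $3n/k$ of them. There are fewer still with two large children.

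The other large nodes form $O(n/k)$ chains. Each step down a chain drops at most $k$ positions. Cut each chain whenever at least $k$ positions have been dropped since the previous cut. The cut points, the ends of the chains, the minimal large nodes and the nodes with two large children form a skeleton with $O(n/k)$ nodes.

A skeleton is determined by its shape, its nonterminals, and at most two integers in $[0,2k]$ per node. So there are $k^{O(n/k)}$ skeletons of this size. Every parse tree contains one of them, so the sum of $Z_\Gamma(\sigma)$ over these skeletons is at least $Z(\sigma)$. □

**Proof of Theorem 2.3.** We maximize $\omega(\sigma)Z_\Gamma(\sigma)$ jointly over feasible $\sigma$ and all skeletons $\Gamma$. Take an item on $[i,j]$ and two vertices in layers $i-1$ and $j$. Store for them the largest product of the weight of a path between the vertices and the value, on that path, of a skeleton rooted at the item.

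Compute these entries in order of increasing interval length. For each entry, enumerate the kind of the root, its child items, their boundary vertices, and the at most $4^{2k}$ choices of its remaining bases. Different factors involve disjoint sets of positions, so the recursion is exact. It takes time $16^k$ times a polynomial.

Let $(\hat\sigma,\hat\Gamma)$ be the maximizer. For every feasible $\sigma$, Lemma 7.1 gives

$$\omega(\hat\sigma)Z(\hat\sigma)\ \ge\ \omega(\hat\sigma)Z_{\hat\Gamma}(\hat\sigma)\ \ge\ k^{-O(n/k)}\,\omega(\sigma)Z(\sigma).$$

Taking logarithms yields the error $O(n\log k/k)$. All weights are nonnegative, so computing with their logarithms to inverse polynomial accuracy adds only $O(1)$ to this error. □
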